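\documentclass[a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{enumerate}
\usepackage{microtype}
\usepackage[colorlinks=true,urlcolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\Lsa}{L^2_{\mathrm{sa}}}
\newcommand{\id}{\mathrm{id}}

\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}

\title{Jointly firmly nonexpansive families and noncommutative\\ jump and variation inequalities on $L^2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

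\begin{document}

\maketitle

\begin{abstract}
Sipo\c s characterized jointly firmly nonexpansive families by the resolvent identity and bounded the metric oscillation of the curves that they generate. We control the oscillation of these curves, and of Halpern's iterates, in all states at once, for mappings with fixed points on the $L^2$ space of a semifinite von Neumann algebra. If the mappings are also nonexpansive in the operator norm, we obtain a jump inequality and bilateral almost uniform convergence, without linearity or positivity. If they are dominated by positive linear contractions, we obtain an $r$-variation inequality for every $r>2$. In particular, the $L^2$ variation inequalities of Bourgain and L\'epingle hold, in the sense of operator majorants, for the ergodic averages of every positive contraction of such a space and for noncommutative martingales.
\end{abstract}

\section{Introduction}

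Jointly firmly nonexpansive families of mappings were introduced by Leu\c stean, Nicolae and Sipo\c s \cite{LeuNicSip18} as an abstract model for the resolvents used in convex optimization. Sipo\c s \cite{Sip20} then proved that they are exactly the families $(T_\gamma)_{\gamma>0}$ of nonexpansive mappings which obey the resolvent identity. Following an idea of Minty and Halpern \cite{Hal67}, he also showed that
\begin{equation}\label{eq-halpern}
d^2(x,T_\lambda x)+d^2(T_\lambda x,T_\mu x)\leq d^2(x,T_\mu x)\qquad(\lambda\leq\mu).
\end{equation}
Hence, if $D$ is the distance from $x$ to the fixed point set, the curve $(T_\gamma x)$ makes at most $D^2/\eps^2$ jumps of size $\eps$. Its convergence and a rate of metastability both follow from this.

For linear mappings, the points $T_\gamma x$ are Abel means and their convergence is the mean ergodic theorem. Much more is known about classical ergodic averages and martingales: the jumps may be counted at each point of the measure space, at times which depend on that point, and the count still has integral $O(D^2/\eps^2)$. Similarly, their pointwise $r$-variation has $L^2$ norm $O(D)$ for each $r>2$. These {\it jump} and {\it variation inequalities} are due to L\'epingle \cite{Lep76}, Pisier and Xu \cite{PisXu88} and Bourgain \cite{Bou89}; see also \cite{JKRW98}, and \cite{LeMXu12} for positive contractions. They are the quantitative form of the pointwise ergodic theorem, for which no uniform rate of convergence exists (see \cite{AviGerTow10,AviRut15} for the relationship with metastability).

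On von Neumann algebras, individual ergodic theorems go back to Lance \cite{Lan76} and Yeadon \cite{Yea77}. Since operators have no supremum, the maximal function is replaced there by an operator which majorizes all the averages. In this sense, maximal inequalities were proved by Junge \cite{Jun02} for martingales and by Junge and Xu \cite{JunXu07} for positive maps which contract both $L^1$ and $L^\infty$. The case of a positive contraction of a single $L^p$ space, where Akcoglu's dilation is not available \cite{JunLeM07}, was studied in \cite{HonRayWan23} and recently settled in \cite{NCAkc26}. We know of no noncommutative counterpart of the jump and variation inequalities, whose classical proofs use stopping times. The closest results seem to be the square function estimates of Hong and Xu \cite{HonXu21} and of Hong, Liu and Xu \cite{HonLiuXu24}, in which the sequence of times is fixed in advance.

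{\it The aim of this paper is to derive noncommutative jump and variation inequalities on $L^2$ from nonexpansiveness and the resolvent identity.}

Section~\ref{sec:prelim} fixes the notation. We treat together the curves $(T_\gamma x)$ and Halpern's iterates of a nonexpansive mapping, which are the usual ergodic averages when the mapping is linear, and we always assume that fixed points exist. In Section~\ref{sec:length} we prove a substitute for \eqref{eq-halpern} in an arbitrary Hilbert space. If the mappings preserve the relation $y-z\in B$, where $B$ is closed, convex and symmetric, then the curve stays within $B$ of a path whose length, measured by the support function of $B$, is at most $D^2/2$.

In Section~\ref{sec:jump} we take $B$ to be a ball of the operator norm. For mappings which are also nonexpansive in that norm, Theorem~\ref{th-jump} gives a single positive operator, of trace at most $4D^2/\eps^2$, whose expectation in any state with bounded density bounds the number of $\eps$-jumps seen by that state. It also gives bilateral almost uniform convergence with a rate of metastability. In Section~\ref{sec:var} we use order intervals instead. For positive linear contractions of $L^2$, and for nonexpansive mappings dominated by them, Theorem~\ref{th-var} gives a single operator, of $L^2$ norm at most $80rD/(r-2)$, which bounds the $r$-variation in the same way. Section~\ref{sec:lin} deduces variation inequalities for martingales, for linear self-adjoint proximal point iterations and, when $r>\max(p,p')$ and the operator is as in \cite{JunXu07}, for ergodic averages in $L^p$.

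\section{Preliminaries}\label{sec:prelim}

Let $H$ be a real Hilbert space. A family $(T_\gamma)_{\gamma>0}$ of self-mappings of $H$ is {\it jointly firmly nonexpansive} if
$$\|T_\lambda x-T_\mu y\|\leq\|((1-s)x+sT_\lambda x)-((1-t)y+tT_\mu y)\|$$
whenever $x,y\in H$, $\lambda,\mu>0$ and $s,t\in[0,1]$ satisfy $(1-s)\lambda=(1-t)\mu$. The resolvents $(\id+\gamma A)^{-1}$ of a maximally monotone operator $A$ form such a family. We need the following facts.

\begin{theorem}[{\cite[Proposition 3.1, Theorems 3.3 and 5.3]{Sip20}}]\label{th-sip}
Let $(T_\gamma)_{\gamma>0}$ be jointly firmly nonexpansive. Then the mappings $T_\gamma$ are nonexpansive, they all have the same fixed point set $F$, and
\begin{equation}\label{eq-resid}
T_\delta\left(\frac\delta\gamma x+\left(1-\frac\delta\gamma\right)T_\gamma x\right)=T_\gamma x\qquad(x\in H,\ 0<\delta\leq\gamma).
\end{equation}
If $F\neq\emptyset$, then $T_\gamma x$ converges, as $\gamma\to\infty$, to the point of $F$ nearest to $x$.
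\end{theorem}

The {\it Halpern iterates} of a mapping $T:H\to H$ are given by
$$A^T_1x:=x,\qquad A^T_nx:=\frac1nx+\left(1-\frac1n\right)TA^T_{n-1}x\quad(n\geq2).$$
For linear $T$ one has $A^T_nx=\frac1n\sum_{k<n}T^kx$. By Wittmann's theorem \cite{Wit92}, if $T$ is nonexpansive and its fixed point set $\Fix(T)$ is nonempty, then $A_n^Tx$ converges to the point of $\Fix(T)$ nearest to $x$.

\begin{definition}\label{def-proc}
An {\em averaging process} in $H$, starting from $x\in H$, is a family $(x_\gamma)_{\gamma\in I}$ of one of the following two kinds:
\begin{itemize}
\item[(R)] $I=(0,\infty)$ and $x_\gamma=T_\gamma x$, where $(T_\gamma)$ is jointly firmly nonexpansive with fixed point set $F\neq\emptyset$;
\item[(H)] $I=\{1,2,\ldots\}$ and $x_n=A^T_nx$, where $T$ is nonexpansive and $F:=\Fix(T)\neq\emptyset$.
\end{itemize}
We call the $T_\gamma$, respectively $T$, the {\em mappings of the process}. We write $\bar x$ for the point of $F$ nearest to $x$ and put $D:=\|x-\bar x\|$.
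\end{definition}

In both cases $\|x_\gamma-\bar x\|\leq D$ for all $\gamma$, and $x_\gamma\to\bar x$. For linear mappings, $D\leq\|x\|$.

Let $f=(f_\gamma)_{\gamma\in I}$ be a family of scalars. For $\eps>0$, its {\it number of $\eps$-jumps} $\mathcal N_\eps(f)$ is the supremum of those $k$ for which there are $\lambda_1<\mu_1\leq\lambda_2<\cdots\leq\lambda_k<\mu_k$ in $I$ with $|f_{\lambda_i}-f_{\mu_i}|\geq\eps$ for all $i$. For $1\leq r<\infty$, its {\it $r$-variation} is
$$V_r(f):=\sup_{\gamma_1<\cdots<\gamma_{m+1}}\left(\sum_{k=1}^m|f_{\gamma_k}-f_{\gamma_{k+1}}|^r\right)^{1/r}.$$
Similarly, if $\sigma:H\to[0,\infty]$ is subadditive and $J\subseteq I$, the {\it $\sigma$-length} of $(w_\gamma)_{\gamma\in J}\subseteq H$ is the supremum of the sums $\sum_k\sigma(w_{\gamma_k}-w_{\gamma_{k+1}})$ over all finite increasing sequences in $J$. The {\it support function} of a nonempty set $B\subseteq H$ is $\sigma_B(y):=\sup_{\xi\in B}\langle y,\xi\rangle$; it is subadditive and weakly lower semicontinuous. The exponent conjugate to $r$ is denoted by $r'$. For $g:\N\to\N$ we put $\wt g(n):=n+g(n)$ and write $\wt g^{(k)}$ for the $k$-th iterate of $\wt g$.

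Throughout, $\M$ is a von Neumann algebra with a normal semifinite faithful trace $\tau$, and $L^p$ is the associated space of measurable operators, with norm $\|y\|_p=\tau(|y|^p)^{1/p}$; see \cite{PisXu03}. The operator norm is denoted by $\|\cdot\|_\infty$ and the positive cone by $L^p_+$. We regard $L^2$ and its self-adjoint part $\Lsa$ as real Hilbert spaces, with $\langle y,z\rangle=\re\tau(y^*z)$. A {\it density} is an element $\rho\in\M_+$ with $\tau(\rho)=1$; it belongs to $L^2$ and defines the state $y\mapsto\tau(\rho y)$. We abbreviate $-a\leq y\leq a$ to $\pm y\leq a$, and we denote the set of all such $y\in\Lsa$ by $[-a,a]$. The following facts are standard.
\begin{enumerate}[(i)]
\item The cone $L^2_+$ is self-dual: $y\in\Lsa$ is positive if and only if $\tau(\rho y)\geq0$ for all $\rho\in L^2_+$. In particular, $\pm y\leq a$ implies $\|y\|_2\leq\|a\|_2$, because $\tau((a-y)(a+y))\geq0$.
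\item Let $R\in L^2_+$ have support projection $q$. Then $v\mapsto R^{1/2}vR^{1/2}$ is an order isomorphism from the self-adjoint part of $q\M q$ onto a subspace of $\Lsa$ which contains $[-R,R]$.
\item Every positive functional $\psi$ on $\M$ is the sum of a normal positive functional and a singular positive functional $\psi_s$, and there is a net of projections increasing to $1$ on which $\psi_s$ vanishes \cite[Theorems III.2.14 and III.3.8]{Tak79}.
\end{enumerate}

\section{The resolvent identity and paths of finite length}\label{sec:length}

In this section $H$ is any real Hilbert space. We first put finite pieces of the two kinds of processes into a common form. Let $T:H\to H$, $x\in H$ and $1\geq\beta_1>\cdots>\beta_N>0$. We call $(y_1,\ldots,y_N)$ a {\it string for $T$ anchored at $x$}, with weights $(\beta_i)$, if
\begin{equation}\label{eq-string}
y_i=\beta_ix+(1-\beta_i)Ty_{i^-}\qquad(1\leq i\leq N),
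\end{equation}
where one of the following holds:
\begin{itemize}
\item $i^-=i$ for all $i$ (an {\it implicit} string);
\item $\beta_i=1/i$ and $i^-=\max(i-1,1)$ for all $i$ (an {\it explicit} string).
\end{itemize}
The explicit string is just $(A^T_1x,\ldots,A_N^Tx)$. Implicit strings come from the resolvent identity. If $(T_\gamma)$ is jointly firmly nonexpansive and $0<\delta\leq\gamma_1<\cdots<\gamma_N$, put
\begin{equation}\label{eq-delta}
\beta_i:=\frac\delta{\gamma_i},\qquad y_i:=\beta_ix+(1-\beta_i)T_{\gamma_i}x.
\end{equation}
By \eqref{eq-resid}, $T_\delta y_i=T_{\gamma_i}x$, so $(y_i)$ is an implicit string for the single mapping $T_\delta$. Moreover, $y_i\to T_{\gamma_i}x$ as $\delta\to0$.

The next proposition is the core of the paper. We surround a string by a tube and take the path of least energy inside the tube. For real-valued data this is the taut string of statistics (see \cite{DavKov01}). One step of the recursion \eqref{eq-string} moves this path into a narrower tube at a bounded cost in energy, and the room so gained bounds its length.

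\begin{proposition}\label{prop-string}
Let $T:H\to H$ be nonexpansive, $\bar x\in\Fix(T)$, and let $(y_1,\ldots,y_N)$ be a string for $T$ anchored at $x$. Let $B,B_1,\ldots,B_N$ be nonempty closed convex subsets of $H$ such that, for all $i$, all $z\in H$ and all $\xi\in B$,
\begin{equation}\label{eq-tube}
y_{i^-}-z\in B_{i^-}\quad\Longrightarrow\quad\beta_i\xi+(1-\beta_i)(Ty_{i^-}-Tz)\in B_i.
\end{equation}
Then there are $w_1,\ldots,w_N\in H$ such that $y_i-w_i\in B_i$ for all $i$ and, with $w_{N+1}:=\bar x$,
$$\sum_{i=1}^N\sigma_B(w_i-w_{i+1})\leq\frac12\|x-\bar x\|^2.$$
\end{proposition}

\begin{proof}
After a translation we may assume that $x=0$. Put $\beta_{N+1}:=0$, $(N+1)^-:=N+1$, $\alpha_i:=1-\beta_i$ and $\Delta_i:=\beta_i-\beta_{i+1}=\alpha_{i+1}-\alpha_i$. For $u,v\in H^{N+1}$ define
$$E(u,v):=\sum_{i=1}^N\frac{\langle u_i-u_{i+1},v_i-v_{i+1}\rangle}{\Delta_i},\qquad E(u):=E(u,u).$$
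Let $\mathcal C$ be the set of all $w\in H^{N+1}$ with $w_{N+1}=\bar x$ and $y_i-w_i\in B_i$ for $i\leq N$. It is nonempty, closed and convex, and $E$ is continuous, convex and coercive on it. Thus $E$ has a minimizer $w\in\mathcal C$, and
\begin{equation}\label{eq-vi}
E(w,w'-w)\geq0\qquad(w'\in\mathcal C).
\end{equation}
For $i\leq N+1$ put $u_i:=Tw_i$ and $v_i:=\alpha_iu_{i^-}$. Then $u_{N+1}=v_{N+1}=\bar x$, and $E(u)\leq E(w)$ by nonexpansiveness. We claim that
\begin{equation}\label{eq-energy}
E(v)\leq E(u)+\|\bar x\|^2.
\end{equation}
For all real $s,t$ and all $y,z\in H$ one has
$$\|sy-tz\|^2=st\|y-z\|^2+(t-s)\left(t\|z\|^2-s\|y\|^2\right).$$
We apply this with $s=\alpha_i$ and $t=\alpha_{i+1}$, divide by $\Delta_i$ and sum. The last terms telescope, so
\begin{equation}\label{eq-tele}
E(v)=\sum_{i=1}^N\frac{\alpha_i\alpha_{i+1}}{\Delta_i}\|u_{i^-}-u_{(i+1)^-}\|^2+\|\bar x\|^2-\alpha_1\|u_1\|^2.
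\end{equation}
For an implicit string the sum in \eqref{eq-tele} is at most $E(u)$, since $\alpha_i\alpha_{i+1}\leq1$. For an explicit string, $\alpha_1=0$, so the term with $i=1$ vanishes. If $2\leq i<N$, then $\alpha_i\alpha_{i+1}/\Delta_i=(i-1)i=1/\Delta_{i-1}$, so the $i$-th term is $\|u_{i-1}-u_i\|^2/\Delta_{i-1}$. If $N\geq2$, the last term is
$$(N-1)\|u_{N-1}-u_{N+1}\|^2=\frac{\|u_{N-1}-u_{N+1}\|^2}{\Delta_{N-1}+\Delta_N}\leq\frac{\|u_{N-1}-u_N\|^2}{\Delta_{N-1}}+\frac{\|u_N-u_{N+1}\|^2}{\Delta_N}.$$
So the sum is again at most $E(u)$, and \eqref{eq-energy} is proved.

Now choose any $\xi_1,\ldots,\xi_N\in B$ and put $z_i:=\sum_{k=i}^N\Delta_k\xi_k$ and $z_{N+1}:=0$. By convexity, $z_i\in\beta_iB$. Hence, by \eqref{eq-string} and \eqref{eq-tube},
$$y_i-(v_i-z_i)=z_i+(1-\beta_i)(Ty_{i^-}-Tw_{i^-})\in B_i\qquad(i\leq N),$$
that is, $v-z\in\mathcal C$. Using \eqref{eq-vi}, the inequality $E(v-w)\geq0$ and \eqref{eq-energy}, we get
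$$\sum_{i=1}^N\langle w_i-w_{i+1},\xi_i\rangle=E(w,z)\leq E(w,v-w)\leq\frac{E(v)-E(w)}2\leq\frac12\|\bar x\|^2.$$
It remains to take the supremum over $\xi_1,\ldots,\xi_N$.
\end{proof}

We say that a mapping $T$ {\it respects} a set $B$ if $y-z\in B$ implies $Ty-Tz\in B$.

\begin{theorem}\label{th-length}
Let $B\subseteq H$ be nonempty, closed, convex and symmetric, and let $(x_\gamma)_{\gamma\in I}$ be an averaging process whose mappings respect $B$. Then there is a family $(w_\gamma)_{\gamma\in I}$ in $H$, of $\sigma_B$-length at most $D^2/2$, such that $x_\gamma-w_\gamma\in B$ for all $\gamma\in I$.
\end{theorem}

\begin{proof}
Let $\mathcal K$ be the closed ball of center $\bar x$ and radius $2D$, with the weak topology. For a finite set $J\subseteq I$, consider the families in $\mathcal K^I$ whose restriction to $J$ has the two required properties. They form a closed subset of the compact space $\mathcal K^I$, and this subset decreases as $J$ grows. So it is enough to show that it is nonempty.

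In case (H), take an explicit string with $N\geq\max J$. In case (R), take the string \eqref{eq-delta}, where $J=\{\gamma_1<\cdots<\gamma_N\}$. Condition \eqref{eq-tube} holds with $B_i:=B$, so Proposition~\ref{prop-string} gives points $w_i$. Since $\|y_i-\bar x\|\leq D$ and $w_i-y_i\in B$,
$$\|w_i-\bar x\|^2=\langle w_i-\bar x,y_i-\bar x\rangle+\langle w_i-\bar x,w_i-y_i\rangle\leq D\|w_i-\bar x\|+\sigma_B(w_i-\bar x).$$
As $\sigma_B$ is nonnegative and subadditive, the last term is at most $D^2/2$, and therefore $w_i\in\mathcal K$. This settles case (H). In case (R), let $\delta\to0$ and take a weak cluster point of $(w_1,\ldots,w_N)$. It has the required properties, because $B$ is weakly closed and $\sigma_B$ is weakly lower semicontinuous.
\end{proof}

Every nonexpansive mapping respects the ball of center $0$ and radius $\eps/4$. For this $B$ the theorem shows that the process makes at most $4D^2/\eps^2$ jumps of size $\eps$ in norm, which in case (R) is the consequence of \eqref{eq-halpern} mentioned in the introduction, up to the factor $4$. The next two sections use other sets.

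\section{A jump inequality}\label{sec:jump}

In this section $H$ is either $L^2$ or $\Lsa$. A mapping $T:H\to H$ is {\it nonexpansive in the operator norm} if $\|Ty-Tz\|_\infty\leq\|y-z\|_\infty$ whenever $y-z\in\M$.

Mappings which are nonexpansive both in $H$ and in the operator norm include all linear maps which contract $L^1$ and $\M$, positive or not. They also include nonlinear maps such as $y\mapsto\sin y$ on $\Lsa$, and they are closed under compositions and convex combinations. If $T$ is one of them, then so are the resolvents of $\id-T$, which are obtained by iterating $z\mapsto(x+\gamma Tz)/(1+\gamma)$.

Operators have no pointwise total variation, so we first need a replacement for it.

\begin{lemma}\label{lem-tv}
Let $(w_\gamma)_{\gamma\in J}\subseteq H$ have $\|\cdot\|_1$-length at most $\ell<\infty$. Then there is a $Z\in L^1_+$ with $\tau(Z)\leq\ell$ such that, for all $\rho\in\M_+$ and all $\gamma_1<\cdots<\gamma_{m+1}$ in $J$,
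\begin{equation}\label{eq-tv}
\sum_{k=1}^m|\tau(\rho(w_{\gamma_k}-w_{\gamma_{k+1}}))|\leq\tau(\rho Z).
\end{equation}
\end{lemma}

\begin{proof}
For $d\in L^1$ and $\rho\in\M_+$, the polar decomposition and the Cauchy--Schwarz inequality give
$$|\tau(\rho d)|\leq\tau(\rho|d|)^{1/2}\tau(\rho|d^*|)^{1/2}\leq\frac12\tau(\rho(|d|+|d^*|)).$$
For a finite set $J'\subseteq J$, let $d_i$ be the successive increments of $w$ along $J'$ and put $\psi_{J'}(\rho):=\frac12\sum_i\tau(\rho(|d_i|+|d_i^*|))$. This is a positive functional on $\M$ of norm at most $\ell$. The left-hand side of \eqref{eq-tv} is at most $\psi_{J'}(\rho)$ as soon as $J'$ contains all the $\gamma_k$. It is therefore at most $\psi(\rho)$, where $\psi$ is a fixed weak$^*$ cluster point of the net $(\psi_{J'})$.

By fact (iii), $\psi=\tau(\,\cdot\,Z)+\psi_s$ with $Z\in L^1_+$ and $\tau(Z)\leq\ell$, and there are projections $e_\iota\uparrow1$ with $\psi_s(e_\iota)=0$. Thus \eqref{eq-tv} holds with $e_\iota\rho e_\iota$ in place of $\rho$. Both of its sides are $\sigma$-weakly continuous in $\rho$, so we may pass to the limit.
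\end{proof}

\begin{theorem}\label{th-jump}
Let $(x_\gamma)_{\gamma\in I}$ be an averaging process in $L^2$ or in $\Lsa$ whose mappings are nonexpansive in the operator norm. Then:
\begin{enumerate}[(a)]
\item for every $t>0$ there is a family $(w_\gamma)_{\gamma\in I}$, of $\|\cdot\|_1$-length at most $D^2/(2t)$, such that $\|x_\gamma-w_\gamma\|_\infty\leq t$ for all $\gamma$;
\item for every $\eps>0$ there is a $K\in L^1_+$ such that
$$\tau(K)\leq\frac{4D^2}{\eps^2}\qquad\text{and}\qquad\mathcal N_\eps\big((\tau(\rho x_\gamma))_{\gamma\in I}\big)\leq\tau(\rho K)\quad\text{for every density }\rho;$$
\item for every nondecreasing $(\gamma_n)_{n\in\N}\subseteq I$, all $\eps,\eta>0$ and all $g:\N\to\N$, there are an $N\leq\wt g^{\left(\left\lceil18D^2/(\eps^2\eta)\right\rceil\right)}(0)$ and a projection $e\in\M$ with $\tau(1-e)\leq\eta$ such that
$$\|e(x_{\gamma_i}-x_{\gamma_j})e\|_\infty\leq\eps\quad\text{for all }i,j\in[N,N+g(N)];$$
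\item $x_\gamma\to\bar x$ bilaterally almost uniformly, that is, for every $\eta>0$ there is a projection $e\in\M$ with $\tau(1-e)\leq\eta$ and $\lim_{\gamma\to\infty}\|e(x_\gamma-\bar x)e\|_\infty=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
\begin{enumerate}[(a)]
\item The set $B:=\{y\in H:\|y\|_\infty\leq t\}$ is closed, convex and symmetric, and the mappings respect it. If $y=v|y|$ is the polar decomposition of $y\in H$, then $tv1_{(s,\infty)}(|y|)\in B$ for each $s>0$. Pairing these elements with $y$ and letting $s\to0$, we get $\sigma_B(y)\geq t\|y\|_1$. Now apply Theorem~\ref{th-length}.

\item Take $(w_\gamma)$ from (a) with $t:=\eps/4$, and then $Z$ from Lemma~\ref{lem-tv}, so that $\tau(Z)\leq2D^2/\eps$. If $\rho$ is a density and $|\tau(\rho(x_\lambda-x_\mu))|\geq\eps$, then $|\tau(\rho(w_\lambda-w_\mu))|\geq\eps/2$. By \eqref{eq-tv}, $K:=2Z/\eps$ is as required.

\item We first prove the following claim. Let $t$ and $(w_\gamma)$ be as in (a), and suppose that $(w_\gamma)_{\gamma\in J}$ has $\|\cdot\|_1$-length at most $\ell$. Then there is a projection $e$ with
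\begin{equation}\label{eq-proj}
\tau(1-e)\leq\ell/t\qquad\text{and}\qquad\|e(x_\lambda-x_\mu)e\|_\infty\leq6t\quad(\lambda,\mu\in J).
\end{equation}
Indeed, take $Z$ from Lemma~\ref{lem-tv} for $J$ and put $e:=1_{[0,t]}(Z)$. The first bound is Chebyshev's inequality. Every density $\rho=e\rho e$ satisfies $\tau(\rho Z)\leq t$, and hence $|\tau(\rho(x_\lambda-x_\mu))|\leq3t$. Let $y$ be plus or minus the real or the imaginary part of $e(x_\lambda-x_\mu)e$. The projection $f:=1_{(3t,\infty)}(y)$ has finite trace and lies below $e$. If it were nonzero, the density $\rho:=f/\tau(f)$ would give $\tau(\rho y)>3t$, which is impossible. So both parts have norm at most $3t$, and the claim follows.

Now put $t:=\eps/6$ and $m:=\lceil18D^2/(\eps^2\eta)\rceil$. For $0\leq k\leq m$ let
$$J_k:=\{\gamma_i:\wt g^{(k)}(0)\leq i\leq\wt g^{(k+1)}(0)\}.$$
The lengths of $w$ on these consecutive sets add up to at most $D^2/(2t)$. So for some $k$ the length on $J_k$ is at most $D^2/(2t(m+1))\leq\eta t$. Apply \eqref{eq-proj} to this $J_k$ and take $N:=\wt g^{(k)}(0)$.

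\item Let $j\geq1$ and take $(w_\gamma)$ from (a) with $t:=2^{-j}$. Its total length is finite, so its length on $I\cap[\Gamma_j,\infty)$ is at most $\eta4^{-j}$ for some $\Gamma_j$. Apply \eqref{eq-proj} to this set and let $\mu\to\infty$. Since $x_\mu\to\bar x$ in $L^2$, we get a projection $e_j$ with $\tau(1-e_j)\leq\eta2^{-j}$ and $\|e_j(x_\lambda-\bar x)e_j\|_\infty\leq6\cdot2^{-j}$ for all $\lambda\geq\Gamma_j$. Take $e:=\bigwedge_je_j$.\qedhere
\end{enumerate}
\end{proof}

Part (a) is the jump inequality in its real interpolation form, which is due to Pisier and Xu \cite{PisXu88} and was developed in \cite{MirSteZor20}. This form involves only the norms of $L^1$ and $L^\infty$, so it makes sense for operators without any change. If $\M=L^\infty(\Omega,\mu)$, it gives at once, in case (H),
$$\int_\Omega\mathcal N_\eps((x_n(\omega))_n)\,d\mu(\omega)\leq\frac{4D^2}{\eps^2}.$$
For general $\M$, part (b) shows that, outside a projection of trace at most $4D^2/(k\eps^2)$, no density sees more than $k$ jumps of size $\eps$.

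For nonlinear mappings the choice of averages matters. Krengel \cite{Kre87} showed that the means $\frac1n\sum_{k<n}T^kx$ need not converge almost everywhere, even for an order preserving $T$ which is nonexpansive in every commutative $L^p$. Pointwise theorems for recursively defined nonlinear sums go back to Wittmann \cite{Wit91}.

\section{A variation inequality}\label{sec:var}

From now on $H=\Lsa$, and nothing is assumed about the operator norm. A {\it positive contraction} is a linear map $P:H\to H$ with $\|P\|\leq1$ and $P(L^2_+)\subseteq L^2_+$. We say that $T:H\to H$ is {\it dominated} by $P$ if, for all $y,z\in H$ and $a\in L^2_+$,
$$\pm(y-z)\leq a\quad\Longrightarrow\quad\pm(Ty-Tz)\leq Pa.$$
Every positive contraction is dominated by itself. If $\M$ is commutative, $P$ also dominates $y\mapsto f\circ Py$ for every $1$-Lipschitz function $f$ with $f(0)=0$.

Our tubes will be order intervals built from the weight in the next lemma. The maximal inequality in its first part is known, apart from the value of the constant: it is the case $p=2$ of the main result of \cite{NCAkc26}. We include a proof in order to have an explicit constant. The second part is Rubio de Francia's iteration \cite{Rub84}.

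\begin{lemma}\label{lem-weight}
Let $P$ be a positive contraction and $y\in L^2_+$. Then:
\begin{enumerate}[(a)]
\item there is an $s\in L^2_+$ with $\|s\|_2\leq2\|y\|_2$ and $A^P_ny\leq s$ for all $n$;
\item there is a $b\geq y$ with $\|b\|_2\leq2\|y\|_2$ and $A^P_nb\leq4b$ for all $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By weak compactness it is enough to treat $n\leq N$ for a fixed $N$. Let $\mathbf s=(s_1,\ldots,s_N)$ be the element of least norm in the nonempty closed convex subset of $H^N$ given by
$$s_1+\cdots+s_n\geq y+Py+\cdots+P^{n-1}y\qquad(1\leq n\leq N).$$
Adding an element $k\geq0$ to $s_n$ and subtracting it from $s_{n+1}$ preserves these constraints. By minimality $\langle s_n-s_{n+1},k\rangle\geq0$, so $s_n\geq s_{n+1}$ by self-duality. Hence $A_n^Py\leq s_1$ for all $n\leq N$. The tuple $\mathbf s':=(y,Ps_1,\ldots,Ps_{N-1})$ also satisfies the constraints, so
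$$\|y-s_1\|_2^2\leq\|\mathbf s'-\mathbf s\|^2\leq\|\mathbf s'\|^2-\|\mathbf s\|^2\leq\|y\|_2^2,$$
and $\|s_1\|_2\leq2\|y\|_2$.

(b) Put $b_0:=y$, obtain $b_{k+1}$ from $b_k$ by (a), and set $b:=\sum_{k\geq0}4^{-k}b_k$. Then $\|b\|_2\leq2\|y\|_2$ and $A_n^Pb\leq\sum_k4^{-k}b_{k+1}\leq4b$.
\end{proof}

\begin{lemma}\label{lem-dual}
For all $b\in L^2_+$ and $y\in H$,
$$\inf\{\tau(bz):z\in H,\ \pm y\leq z\}\leq\sigma_{[-b,b]}(y).$$
\end{lemma}

\begin{proof}
The left-hand side defines a seminorm $\nu$ on $H$, and $\nu(y)\leq\tau(b|y|)\leq\|b\|_2\|y\|_2$. Given $y$, the Hahn--Banach theorem yields a $\xi\in H$ with $\langle\xi,y\rangle=\nu(y)$ and $|\langle\xi,\cdot\rangle|\leq\nu$. For $k\geq0$ we then have $|\tau(\xi k)|\leq\nu(k)\leq\tau(bk)$. By self-duality, $\xi\in[-b,b]$.
\end{proof}

The next lemma replaces the scalar inequality $\sum|d_k|^2\leq\max|d_k|\cdot\sum|d_k|$. Its majorant is a multiple of the geometric mean of Pusz and Woronowicz \cite{PusWor75}, and it matters that it does not depend on the $d_k$.

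\begin{lemma}\label{lem-mean}
Let $U,W\in L^2_+$. There is a $G\in L^2_+$ with $\|G\|_2^2\leq2\tau(UW)$ and with the following property. If $d_1,\ldots,d_m\in H$ satisfy
$$\pm d_k\leq U\ \text{ for all }k,\qquad\sum_ks_kd_k\leq W\ \text{ for all }s_1,\ldots,s_m\in[-1,1],$$
then $\sum_kc_kd_k\leq\left(\sum_kc_k^2\right)^{1/2}G$ for all real $c_1,\ldots,c_m$.
\end{lemma}

\begin{proof}
Let $R:=U+W$ have support $q$. By fact (ii), $U=R^{1/2}uR^{1/2}$ and $W=R^{1/2}vR^{1/2}$ with positive $u,v\in q\M q$. We have $u+v=q$, so $u$ and $v$ commute. Put
$$G:=\sqrt2\,R^{1/2}(uv)^{1/2}R^{1/2},\qquad X:=u^{1/2}Rv^{1/2}.$$
By the trace property and the Cauchy--Schwarz inequality,
$$\|G\|_2^2=2\tau(X^2)\leq2\tau(X^*X)=2\tau(RuRv)=2\tau(UW).$$

Let the $d_k$ be as in the statement. Again by fact (ii), $d_k=R^{1/2}\hat d_kR^{1/2}$ for self-adjoint $\hat d_k\in q\M q$ which satisfy $\pm\hat d_k\leq u$ and $\pm\sum_ks_k\hat d_k\leq v$ for all $s_k\in[-1,1]$. We may assume that all $c_k$ are nonzero and that $\sum_kc_k^2=1$. For $\eta>0$ consider, on the strip $0\leq\re\zeta\leq1$, the bounded analytic $\M$-valued functions
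$$h(\zeta):=(u+\eta)^{-\zeta/2}(v+\eta)^{-(1-\zeta)/2},\qquad f(\zeta):=h(\zeta)\left(\sum_k\sgn(c_k)|c_k|^{2\zeta}\hat d_k\right)h(\zeta).$$
If $\re\zeta=1$, then $h(\zeta)$ is the product of $(u+\eta)^{-1/2}$ and a unitary which commutes with it, so $\|f(\zeta)\|_\infty\leq\sum_kc_k^2=1$. If $\re\zeta=0$, then $h(\zeta)$ is the product of $(v+\eta)^{-1/2}$ and such a unitary, and the coefficients have modulus one. Splitting them into real and imaginary parts gives $\|f(\zeta)\|_\infty\leq2$. By the three lines theorem, $\|f(1/2)\|_\infty\leq\sqrt2$, and hence
$$\sum_kc_k\hat d_k\leq\sqrt2\,(u+\eta)^{1/2}(v+\eta)^{1/2}.$$
Let $\eta\to0$ and multiply on both sides by $R^{1/2}$.
\end{proof}

\begin{theorem}\label{th-var}
Let $(x_\gamma)_{\gamma\in I}$ be an averaging process in $\Lsa$, each of whose mappings is dominated by some positive contraction. Then for every $r\in(2,\infty)$ there is an $a\in L^2_+$ such that
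\begin{equation}\label{eq-var}
\|a\|_2\leq\frac{80r}{r-2}\,D\qquad\text{and}\qquad V_r\big((\tau(\rho x_\gamma))_{\gamma\in I}\big)\leq\tau(\rho a)\quad\text{for all }\rho\in L^2_+.
\end{equation}
In particular, this holds with $D\leq\|x\|_2$ for the ergodic averages $x_n=\frac1n\sum_{k<n}P^kx$ of every positive contraction $P$ and every $x\in\Lsa$.
\end{theorem}

\begin{proof}
We may assume that $D>0$. By the duality between $\ell^r$ and $\ell^{r'}$ and by the self-duality of $L^2_+$, the second condition in \eqref{eq-var} is equivalent to
\begin{equation}\label{eq-order}
\sum_{k=1}^mc_k(x_{\gamma_k}-x_{\gamma_{k+1}})\leq a\quad\text{for all }\gamma_1<\cdots<\gamma_{m+1}\text{ and all real }c_k\text{ with }\sum_k|c_k|^{r'}\leq1.
\end{equation}
Balls of $H$ are weakly compact and $L^2_+$ is weakly closed. So it is enough to find $a$, with the stated norm bound, when the $\gamma_k$ range over a fixed finite set. For the same reason, in case (R) we may replace the points $x_{\gamma_i}$ by the string \eqref{eq-delta} and let $\delta\to0$ afterwards. Thus we only have to prove \eqref{eq-order} for a string $(y_1,\ldots,y_N)$, anchored at $x$, for a nonexpansive mapping $T$ which fixes $\bar x$ and is dominated by a positive contraction $P$.

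{\it Step 1: the tubes.} Lemma~\ref{lem-weight} gives a $b\geq|x-\bar x|$ with $\|b\|_2\leq2D$ and $A_n^Pb\leq4b$ for all $n$. Let $(h_i)$ be the string for $P$ anchored at $b$, of the same kind and with the same weights as $(y_i)$, so that
\begin{equation}\label{eq-h}
h_i=\beta_ib+(1-\beta_i)Ph_{i^-}.
\end{equation}
In the explicit case $h_i=A_i^Pb$. In the implicit case
$$h_i=\beta_i\sum_{k\geq0}(1-\beta_i)^kP^kb=\sum_{n\geq1}n\beta_i^2(1-\beta_i)^{n-1}A_n^Pb,$$
and the coefficients on the right add up to $1$. So $0\leq h_i\leq4b$ in both cases.

By \eqref{eq-h} and domination, $\pm(z-\bar x)\leq h_{i^-}$ implies $\pm(\beta_ix+(1-\beta_i)Tz-\bar x)\leq h_i$. It follows that
\begin{equation}\label{eq-base}
\pm(y_i-\bar x)\leq h_i\leq4b.
\end{equation}
In the explicit case this is an induction on $i$. In the implicit case, $y_i$ is the limit of the iterates of the strict contraction $z\mapsto\beta_ix+(1-\beta_i)Tz$ started at $\bar x$, and all these iterates lie in $\bar x+[-h_i,h_i]$.

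For $j\geq1$, \eqref{eq-h} and domination also show that \eqref{eq-tube} holds with
$$B:=2^{-j}[-b,b],\qquad B_i:=2^{-j}[-h_i,h_i].$$
Write $\sigma:=\sigma_{[-b,b]}$. Proposition~\ref{prop-string} gives $w^j_1,\ldots,w^j_N$ with
\begin{equation}\label{eq-wj}
\pm(y_i-w_i^j)\leq4\cdot2^{-j}b,\qquad\sum_{i<N}\sigma(w_i^j-w^j_{i+1})\leq2^{j-1}D^2.
\end{equation}
By \eqref{eq-base}, the constant path $w^0_i:=\bar x$ satisfies \eqref{eq-wj} with $j=0$.

{\it Step 2: one scale.} Fix $j\geq1$ and put $g^j_i:=w^j_i-w^{j-1}_i$. By \eqref{eq-wj}, $\pm g_i^j\leq12\cdot2^{-j}b$ and
$$\sum_{i<N}\sigma(g^j_i-g^j_{i+1})\leq\frac34\cdot2^jD^2.$$
By Lemma~\ref{lem-dual} there are $z_i\in L^2_+$ with $\pm(g^j_i-g^j_{i+1})\leq z_i$ such that $W_j:=\sum_{i<N}z_i$ satisfies $\tau(bW_j)\leq2^jD^2$. Put $U_j:=24\cdot2^{-j}b$, and let $G_j$ be given by Lemma~\ref{lem-mean} for $U_j$ and $W_j$. Then $\|G_j\|_2^2\leq48D^2$, so $\|G_j\|_2\leq7D$.

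Let $i_1<\cdots<i_{m+1}$ and let $\sum_k|c_k|^{r'}\leq1$. The elements $d_k:=g^j_{i_k}-g^j_{i_{k+1}}$ satisfy $\pm d_k\leq U_j$ and $\pm d_k\leq\sum_{i_k\leq i<i_{k+1}}z_i$, so they fulfil the hypotheses of Lemma~\ref{lem-mean}. Put $\kappa:=2^{-2j/r'}$. Since $1<r'<2$,
$$\sum_{|c_k|>\kappa}|c_k|\leq\kappa^{1-r'}=2^{2j/r},\qquad\Bigg(\sum_{|c_k|\leq\kappa}c_k^2\Bigg)^{1/2}\leq\kappa^{1-r'/2}=2^{-j(1-2/r)}.$$
We bound the terms with $|c_k|>\kappa$ by means of $U_j$ and the others by means of $G_j$. This gives
\begin{equation}\label{eq-scale}
\sum_kc_k(g^j_{i_k}-g^j_{i_{k+1}})\leq2^{-j(1-2/r)}(24b+G_j).
\end{equation}

{\it Step 3: summation.} By \eqref{eq-wj} and fact (i), $y_i=\bar x+\sum_{j\geq1}g_i^j$ in $L^2$. Summing \eqref{eq-scale} over $j$, we obtain
$$\sum_kc_k(y_{i_k}-y_{i_{k+1}})\leq a:=\sum_{j\geq1}2^{-j(1-2/r)}(24b+G_j).$$
The operator $a$ depends neither on the $i_k$ nor on the $c_k$, and
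\[\|a\|_2\leq\frac{55D}{2^{1-2/r}-1}\leq\frac{55}{\ln2}\cdot\frac r{r-2}\,D\leq\frac{80r}{r-2}\,D.\qedhere\]
\end{proof}

If $\M=L^\infty(\Omega,\mu)$, then in case (H) condition \eqref{eq-order} says exactly that $V_r((x_n(\omega))_n)\leq a(\omega)$ almost everywhere. So \eqref{eq-var} extends the classical variation inequality in the same way in which the inequalities of \cite{Jun02,JunXu07} extend the classical maximal ones. Taking $m=1$ in \eqref{eq-order} gives back a maximal inequality.

\section{Some consequences in the linear case}\label{sec:lin}

We begin with L\'epingle's inequality. The idea of approximating a martingale by ergodic means is due to Neveu \cite{Nev64}.

\begin{corollary}\label{cor-mart}
Let $(\mathcal E_n)$ be the trace-preserving conditional expectations onto a monotone sequence of von Neumann subalgebras of $\M$ on which $\tau$ is semifinite. For all $x\in\Lsa$ and $r\in(2,\infty)$ there is an $a\in L^2_+$ such that $\|a\|_2\leq\frac{80r}{r-2}\|x\|_2$ and $V_r((\tau(\rho\,\mathcal E_nx))_n)\leq\tau(\rho a)$ for all $\rho\in L^2_+$.
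\end{corollary}

\begin{proof}
By weak compactness it suffices to consider finitely many expectations. Reversing their order if necessary, we may assume that the ranges of $\mathcal E_1,\ldots,\mathcal E_N$ decrease. For $0<s<1$ put
$$L:=\sum_{k=1}^Ns^{2k}(\id-\mathcal E_k),\qquad T_\gamma:=(\id+\gamma L)^{-1}.$$
The operator $L$ is bounded and monotone, so $(T_\gamma)$ is jointly firmly nonexpansive. Expanding $T_\gamma$ in powers of $\sum_ks^{2k}\mathcal E_k$ shows that it is a positive contraction. With $\mathcal E_0:=\id$, the operator $L$ vanishes on the range of $\mathcal E_N$ and acts as the scalar $\sum_{k=m}^Ns^{2k}$ on the range of $\mathcal E_{m-1}-\mathcal E_m$. Hence, for $\gamma_n:=s^{-2n-1}$, we have $T_{\gamma_n}x\to\mathcal E_nx$ as $s\to0$. Apply Theorem~\ref{th-var} for each $s$ and take a weak cluster point of the majorants.
\end{proof}

At $r=2$ there is no uniform bound of this kind even for commutative martingales \cite{Qia98}. By the proof just given, there is none in Theorem~\ref{th-var} either.

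We now return to the proximal point algorithm. If $-L$ generates a self-adjoint semigroup of positive contractions, then $T=(\id+\gamma L)^{-1}$ satisfies the hypotheses of the next result, and $(T^nx)$ is the proximal point sequence with constant step $\gamma$. The proof is the usual comparison of powers with averages through a square function (cf.\ \cite{LeMXu12}).

\begin{corollary}
Let $T$ be a positive contraction which is self-adjoint on $\Lsa$ and has spectrum in $[0,1]$. For all $x\in\Lsa$ and $r\in(2,\infty)$ there is an $a\in L^2_+$ such that $\|a\|_2\leq\frac{Cr}{r-2}\|x\|_2$ and $V_r((\tau(\rho\,T^nx))_{n\geq1})\leq\tau(\rho a)$ for all $\rho\in L^2_+$. Here $C$ is an absolute constant.
\end{corollary}

\begin{proof}
By Theorem~\ref{th-var}, and since $V_r\leq V_2$, it is enough to majorize the $2$-variation of $d_n:=A_n^Tx-T^nx$. We have $d_n=\phi_n(T)x$, where $\phi_n(\lambda):=\frac1n\sum_{k<n}\lambda^k-\lambda^n$. For $\lambda\in[0,1)$ and $u:=n(1-\lambda)$,
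$$0\leq\phi_n(\lambda)\leq\min(u,1/u),\qquad n|\phi_n(\lambda)-\phi_{n+1}(\lambda)|\leq\phi_n(\lambda)+ue^{-u}\leq2\min(u,1/u),$$
while $\phi_n(1)=0$. Let $(y_j)$ enumerate the elements $n^{-1/2}d_n$ and $n^{1/2}(d_n-d_{n+1})$. By the spectral theorem, $\sum_j\|y_j\|_2^2\leq C_0\|x\|_2^2$ for an absolute constant $C_0$. So $G:=(\sum_jy_j^2)^{1/2}$ satisfies $\|G\|_2^2\leq C_0\|x\|_2^2$.

For a finitely supported real sequence $(c_j)$ with $\sum_jc_j^2\leq1$ one has $(\sum_jc_jy_j)^2\leq G^2$. As the square root is operator monotone, $\sum_jc_jy_j\leq G$. Hence $\sum_j\tau(\rho y_j)^2\leq\tau(\rho G)^2$ for all $\rho\in L^2_+$. Put $f_n:=\tau(\rho d_n)$. For real $s,t$ we have $(s-t)^2\leq2\big|s|s|-t|t|\big|\leq2|s-t|(|s|+|t|)$, and therefore
\[V_2(f)^2\leq2\sum_n|f_n-f_{n+1}|(|f_n|+|f_{n+1}|)\leq3\sum_n\left(n|f_n-f_{n+1}|^2+\frac{f_n^2}n\right)\leq3\tau(\rho G)^2.\qedhere\]
\end{proof}

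Finally, we interpolate. We use the spaces $L^p(\ell^\infty)$ of \cite{Jun02,JunXu07}, in which the norm of a family $(y_i)$ is the infimum of $\|u\|_{2p}\sup_i\|z_i\|_\infty\|v\|_{2p}$ over all factorizations $y_i=uz_iv$. For self-adjoint $y_i$ this is the infimum of $\|a\|_p$ over all $a$ with $\pm y_i\leq a$ for every $i$. These spaces form a complex interpolation scale \cite[Proposition 2.5]{JunXu07}. For $T$ as below and $1<q<\infty$, the maximal ergodic theorem \cite[Theorem 0.1]{JunXu07} says that $y\mapsto(A_n^Ty)_n$ maps $L^q$ into $L^q(\ell^\infty)$ with a bound which depends only on $q$.

\begin{corollary}\label{cor-lp}
Let $T$ be a positive linear map on $L^1+\M$ which contracts both $L^1$ and $\M$. Let $1<p<\infty$ and $\max(p,p')<r<\infty$. For every self-adjoint $x\in L^p$ there is an $a\in L^p_+$ such that $\|a\|_p\leq C_{p,r}\|x\|_p$ and $V_r((\tau(\rho A_n^Tx))_n)\leq\tau(\rho a)$ for all $\rho\in L^{p'}_+$.
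\end{corollary}

\begin{proof}
Choose $\theta$ with $2/r<\theta<2/\max(p,p')$. Put $s:=\theta r>2$ and define $q$ by $1/p=(1-\theta)/q+\theta/2$. Then $1<q<\infty$ and $1/r'=1-\theta+\theta/s'$. Fix a finite set $\Pi$ of pairs $((n_k),(c_k))$ as in \eqref{eq-order}. Omitting the terms with $c_k=0$, define
$$S_\zeta y:=\left(\sum_k\sgn(c_k)|c_k|^{r'(1-\zeta+\zeta/s')}\big(A^T_{n_k}y-A^T_{n_{k+1}}y\big)\right)_{((n_k),(c_k))\in\Pi}.$$
If $\re\zeta=0$, the coefficients lie in the unit ball of $\ell^1$, so $S_\zeta:L^q\to L^q(\ell^\infty)$ is bounded by the maximal ergodic theorem. If $\re\zeta=1$, they lie in the unit ball of $\ell^{s'}$. Splitting them and $y$ into real and imaginary parts, we see from \eqref{eq-order} that $S_\zeta:L^2\to L^2(\ell^\infty)$ is bounded. Both bounds depend only on $q$ and $s$. By Stein's interpolation theorem, $S_\theta:L^p\to L^p(\ell^\infty)$ is bounded uniformly in $\Pi$. This gives a majorant $a$ for the inequalities \eqref{eq-order} indexed by $\Pi$, and weak compactness in $L^p$ gives one for all of them.
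\end{proof}

\mbox{}

In the commutative case, Corollary~\ref{cor-lp} holds for all $r>2$ \cite{LeMXu12}. We have reached this full range only for $p=2$, because the energy in Proposition~\ref{prop-string} is Hilbertian, and we leave the other exponents open. We also leave open whether, for nonlinear jointly firmly nonexpansive families, domination in Theorem~\ref{th-var} can be replaced by preservation of the order.

\begin{thebibliography}{99}

\bibitem{NCAkc26}
{\it Akcoglu's maximal ergodic theorem on non-commutative $L_p$-spaces}. Preprint, arXiv:2612.15450, 2026.

\bibitem{AviGerTow10}
J. Avigad, P. Gerhardy, H. Towsner, Local stability of ergodic averages. {\it Trans. Amer. Math. Soc.} 362, 261--288, 2010.

\bibitem{AviRut15}
J. Avigad, J. Rute, Oscillation and the mean ergodic theorem for uniformly convex Banach spaces. {\it Ergodic Theory Dynam. Systems} 35, 1009--1027, 2015.

\bibitem{Bou89}
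J. Bourgain, Pointwise ergodic theorems for arithmetic sets. {\it Publ. Math. IH\'ES} 69, 5--45, 1989.

\bibitem{DavKov01}
P. L. Davies, A. Kovac, Local extremes, runs, strings and multiresolution. {\it Ann. Statist.} 29, 1--65, 2001.

\bibitem{Hal67}
B. Halpern, Fixed points of nonexpanding maps. {\it Bull. Amer. Math. Soc.} 73, 957--961, 1967.

\bibitem{HonLiuXu24}
G. Hong, W. Liu, B. Xu, Quantitative mean ergodic inequalities: power bounded operators acting on one single noncommutative $L_p$ space. {\it J. Funct. Anal.} 286, 2024.

\bibitem{HonRayWan23}
G. Hong, S. K. Ray, S. Wang, Maximal ergodic inequalities for some positive operators on noncommutative $L_p$-spaces. {\it J. London Math. Soc.} 108, 2023; arXiv:1907.12967.

\bibitem{HonXu21}
G. Hong, B. Xu, A noncommutative weak type $(1,1)$ estimate for a square function from ergodic theory. {\it J. Funct. Anal.} 280, 2021.

\bibitem{JKRW98}
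R. L. Jones, R. Kaufman, J. M. Rosenblatt, M. Wierdl, Oscillation in ergodic theory. {\it Ergodic Theory Dynam. Systems} 18, 889--935, 1998.

\bibitem{Jun02}
M. Junge, Doob's inequality for non-commutative martingales. {\it J. Reine Angew. Math.} 549, 149--190, 2002.

\bibitem{JunLeM07}
M. Junge, C. Le Merdy, Dilations and rigid factorisations on noncommutative $L^p$-spaces. {\it J. Funct. Anal.} 249, 220--252, 2007.

\bibitem{JunXu07}
M. Junge, Q. Xu, Noncommutative maximal ergodic theorems. {\it J. Amer. Math. Soc.} 20, 385--439, 2007.

\bibitem{Kre87}
U. Krengel, An example concerning the nonlinear pointwise ergodic theorem. {\it Israel J. Math.} 58, 193--197, 1987.

\bibitem{Lan76}
E. C. Lance, Ergodic theorems for convex sets and operator algebras. {\it Invent. Math.} 37, 201--214, 1976.

\bibitem{LeMXu12}
C. Le Merdy, Q. Xu, Strong $q$-variation inequalities for analytic semigroups. {\it Ann. Inst. Fourier} 62, 2069--2097, 2012.

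\bibitem{Lep76}
D. L\'epingle, La variation d'ordre $p$ des semi-martingales. {\it Z. Wahrsch. Verw. Gebiete} 36, 295--316, 1976.

\bibitem{LeuNicSip18}
L. Leu\c stean, A. Nicolae, A. Sipo\c s, An abstract proximal point algorithm. {\it J. Global Optim.} 72, 553--577, 2018.

\bibitem{MirSteZor20}
M. Mirek, E. M. Stein, P. Zorin-Kranich, Jump inequalities via real interpolation. {\it Math. Ann.} 376, 797--819, 2020.

\bibitem{Nev64}
J. Neveu, Deux remarques sur la th\'eorie des martingales. {\it Z. Wahrsch. Verw. Gebiete} 3, 122--127, 1964.

\bibitem{PisXu88}
G. Pisier, Q. Xu, The strong $p$-variation of martingales and orthogonal series. {\it Probab. Theory Related Fields} 77, 497--514, 1988.

\bibitem{PisXu03}
G. Pisier, Q. Xu, Non-commutative $L^p$-spaces. In: {\it Handbook of the Geometry of Banach Spaces}, Vol. 2, North-Holland, 1459--1517, 2003.

\bibitem{PusWor75}
W. Pusz, S. L. Woronowicz, Functional calculus for sesquilinear forms and the purification map. {\it Rep. Math. Phys.} 8, 159--170, 1975.

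\bibitem{Qia98}
J. Qian, The $p$-variation of partial sum processes and the empirical process. {\it Ann. Probab.} 26, 1370--1383, 1998.

\bibitem{Rub84}
J. L. Rubio de Francia, Factorization theory and $A_p$ weights. {\it Amer. J. Math.} 106, 533--547, 1984.

\bibitem{Sip20}
A. Sipo\c s, Revisiting jointly firmly nonexpansive families of mappings. Preprint, arXiv, June 2020.

\bibitem{Tak79}
M. Takesaki, {\it Theory of Operator Algebras I}. Springer, 1979.

\bibitem{Wit91}
R. Wittmann, Hopf's ergodic theorem for nonlinear operators. {\it Math. Ann.} 289, 239--253, 1991.

\bibitem{Wit92}
R. Wittmann, Approximation of fixed points of nonexpansive mappings. {\it Arch. Math.} 58, 486--491, 1992.

\bibitem{Yea77}
F. J. Yeadon, Ergodic theorems for semifinite von Neumann algebras I. {\it J. London Math. Soc.} 16, 326--332, 1977.

\end{thebibliography}

\end{document}
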